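# Input Uncertainty on a Running Queue: Re-solving the Plug-in Problem Does at Least as Well as the True Steady-State Optimum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhou and Xie (2015) motivate risk formulations of simulation optimization with an M/M/1 queue, where a service rate fitted to a small sample often makes the system unstable. We ask what input uncertainty costs in that queue if the problem is re-solved as customers arrive, with linear capacity cost and free adjustments. We prove that the continuously re-solved plug-in decision uses the same expected capacity as the true steady-state optimum, and that the queue seen by each arrival is smaller in the increasing convex order. Its regret is therefore at most zero for every data size, horizon and load. From an empty start, at optimal utilization at least one half, it also dominates hedges that inflate the estimated rate by a nonincreasing factor. For all four risk formulations we find the regret up to a bounded term. Finally, for unknown compound Poisson input with finite variance and a fixed capacity slack, the time-averaged workload from an empty start obeys the Pollaczek–Khinchine bound at every horizon.

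## 1 INTRODUCTION

The object of this paper is the capacity problem

$$\min_{\mu>\theta}\ \frac1{\mu-\theta}+c\mu, \tag{1}$$

where $\theta$ is the arrival rate of an M/M/1 queue, $\mu$ is its service rate, and $c>0$ is the price of capacity. With $\delta=c^{-1/2}$, the solution is $\mu^*=\theta+\delta$ and the optimal value is $H^*=c\theta+2\sqrt c$.

Zhou and Xie (2015) use (1) to compare two treatments of an unknown $\theta$. Empirical simulation optimization (ESO) plugs in a point estimate. Risk simulation optimization (RSO) minimizes the posterior expectation, mean-variance, Value-at-Risk (VaR) or Conditional Value-at-Risk (CVaR) of the cost. Each decision is scored by its steady-state cost, with a large penalty for instability. In heavy traffic with little data, ESO does far worse than RSO.

That score is right for a decision that is kept forever. But the data are arrival times, and the arrivals that would overload the queue also correct the estimate. This raises two questions.

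- If the decision is re-solved while the queue runs, how much does ignorance of $\theta$ add to the cost actually incurred?
- Is it still worthwhile to hedge?

One might expect the answer to the first question to be the sum of the steady-state optimality gaps of the successive decisions. That sum is positive, grows logarithmically, and is very large in heavy traffic. We show that it has the wrong sign.

Theorem 1 proves that re-solved ESO costs no more than $\mu^*$ in every interarrival period, even if it starts from a single observation. Theorem 2 proves that it costs no more, over any horizon, than a class of VaR and distributionally robust optimization (DRO) hedges, provided the queue starts empty and $\theta/\mu^*\ge1/2$. Theorem 3 gives the logarithmic regret constants of ESO and all four RSO formulations. Theorem 4 is a nonparametric counterpart of Theorem 1 for time averages and a fixed slack.

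Section 2 discusses earlier work. Section 3 contains the model, results and proofs. Section 4 evaluates the results on the two test cases of Zhou and Xie, and Section 5 concludes.

## 2 Literature Review

Schruben and Kulkarni (1982) showed that plugging estimates into M/M/1 formulas can give infinite expected values. Wu, Zhu, and Zhou (2018) proved consistency and asymptotic normality for the four risk formulations, and the constants $\kappa$ in our Theorem 3 appear in their limit laws. Lam (2021) showed that, under regularity conditions, regularized and robust formulations cannot asymptotically improve the optimality gap of empirical optimization. Song and Shanbhag (2019) and Liu, Lin, and Zhou (2022) update decisions as input data stream in. These works evaluate each decision through a fixed objective function, so the state of the operating system plays no role.

Online learning in queues does account for that state. For pricing and capacity sizing, Chen, Liu, and Hong (2020) obtain polylogarithmic regret with a known demand curve, and Chen, Liu, and Hong (2023) obtain $O(\sqrt T\log T)$ with an unknown one. Li et al. (2023) obtain logarithmic regret for stochastic gradient descent on controlled Markov data. Those models are broader than ours. Their analyses bound a regret of suboptimality and a regret of nonstationarity separately, and the two queueing papers assume that every feasible decision is stable. For problem (1) we need no such assumption, and we obtain the bound zero. The two parts of the regret turn out to have the same order and opposite signs.

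Two known facts suggest why a cancellation is possible. Whitt (2015) showed that making the service rate proportional to a known time-varying arrival rate gives a time change of a stationary queue. Also, if $B$ is a Brownian motion, then so is $B_t-\int_0^tB_s\,ds/s$ (see Jeulin and Yor 1990). We are not aware of earlier finite-sample comparisons like those below.

Feedback on the queue length can of course improve on a fixed rate (George and Harrison 2001), and we do not claim that ESO is an optimal dynamic control. The rules studied here never observe the queue. Their estimation error is the only source of feedback.

## 3 Re-solved Formulations of Simulation Optimization

Let $N$ be a Poisson process of rate $\theta$ with arrival times $T_1<T_2<\cdots$. The first $n\ge1$ arrivals are the past data. The queue opens at time $T_n$ with a fixed number $q_0$ of customers. We call $[T_k,T_{k+1})$ period $k$.

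A *rule* is a sequence $g=(g_k)_{k\ge n}$ of nonnegative, locally bounded Borel functions on $(0,\infty)$ such that

$$\bar\mu_k:=E\,g_k(T_{k+1})<\infty .$$

It uses the service rate $\mu(t)=g_{N(t)}(t)$. *Potential services* are the points of an independent unit-rate planar Poisson process that lie between the time axis and the graph of $\mu$. Each removes one customer if any is present. Let $Q(t)$ be the number in system. The cost of period $k$, the total cost and the regret are

$$C_k(g)=E\int_{T_k}^{T_{k+1}}Q(t)\,dt+c\bar\mu_k,\qquad J_m(g)=\sum_{k=n}^{m-1}C_k(g),\qquad R_m(g)=J_m(g)-J_m(\mu^*).$$

For a constant rate $\mu>\theta$, Little's law shows that the long-run cost per period is the objective in (1). The benchmark $\mu^*$ starts from the same $q_0$.

At time $t$ with $N(t)=k$, the maximum likelihood estimate is $\hat\theta(t)=k/t$. Re-solved ESO is the rule

$$g_k(t)=k/t+\delta. \tag{2}$$

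For RSO, take a $\mathrm{Gamma}(a_0,b_0)$ prior with $a_0,b_0\ge0$, so that the posterior variable is $\vartheta\sim\mathrm{Gamma}(k+a_0,t+b_0)$. As in Zhou and Xie, the predicted delay is capped at a constant $M$. We assume $M>2\sqrt c$ and put $\ell(y)=1/\max(y,1/M)$. Re-solved RSO is a measurable choice

$$g_k(t)\in\arg\min_{\mu\ge E\vartheta}\ \rho\{\ell(\mu-\vartheta)\}+c\mu. \tag{3}$$

Here $\rho$ is the expectation, the expectation plus $a>0$ times the variance, $\mathrm{VaR}_\alpha$, or $\mathrm{CVaR}_\alpha=(1-\alpha)^{-1}\int_\alpha^1\mathrm{VaR}_r\,dr$, with $0<\alpha<1$. The cap affects only the decision. The incurred cost $J_m$ is never capped.

### 3.1 Comparison with the true optimal solution

We compare a rule with its own mean. Let $\bar Q$ be the queue that starts from $q_0$ and uses the deterministic rate $\bar\mu_k$ in period $k$.

**Assumption 1** Each $g_k(t)$ is nonincreasing in $t$.

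**Assumption 2** Each $t\,g_k(t)$ is nondecreasing in $t$.

Assumption 1 says that capacity rises with the estimate $k/t$. Assumption 2 says that planned utilization rises with it too, so that the rule has economies of scale.

**Theorem 1** *Let $\theta,c>0$, $m>n\ge1$ and $q_0\ge0$, and let $f$ be nondecreasing and convex.*

*(i) Under Assumptions 1 and 2,*
$$Ef(Q(T_m-))\le Ef(\bar Q(T_m-)),\qquad\text{and}\qquad C_k(g)\le C_k(\bar\mu)\ \text{ for all }k\ge n.$$

*(ii) If instead each $t\,g_k(t)$ is nonincreasing, both inequalities are reversed.*

*(iii) ESO satisfies Assumptions 1 and 2, and has $\bar\mu_k=\mu^*$. Hence $C_k(\mathrm{ESO})\le C_k(\mu^*)$ for every $k$, and $R_m(\mathrm{ESO})\le0$. If $q_0=0$, the expected holding cost of each period is at most $1/\delta$, and $C_k(\mathrm{ESO})\le H^*$.*

Because (1) is convex, a random decision scored in steady state is no better than its mean. Part (i) reverses this inequality. The proof rests on the following lemma.

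**Lemma 1** *(i) Let $F(t)\ge0$ be a function of the arrivals and potential services up to time $t$, and put $F_k(t)=E[F(t)\mid N(t)=k]$. Then*

$$E\int_{T_k}^{T_{k+1}}F(t)\,dt=\theta^{-1}EF_k(T_{k+1}). \tag{4}$$

*For $F=Q^j$, $j=1,2$, we also have $EF_k(T_{k+1})=EQ(T_{k+1}-)^j$.*

*(ii) Fix $k\ge n$. Under Assumption 2, the paths $v\mapsto Q(tv)$, $v\le1$, conditioned on $N(t)=k$, can be coupled so that they are pointwise nonincreasing in $t$. If each $t\,g_j(t)$ is nonincreasing, they can be coupled to be nondecreasing in $t$.*

For (i), the left side of (4) equals $\int P(N(t)=k)F_k(t)\,dt$, and $\theta P(N(t)=k)$ is the density of $T_{k+1}$. Given either $N(t)=k$ or $T_{k+1}=t$, the first $k$ arrivals are ordered uniform points on $[0,t]$. This gives the second claim.

For (ii), rescale time by $t$, and use the same $k$ uniform points on $[0,1]$ and the same planar Poisson process for every $t$. At a rescaled time $v$ preceded by $j$ arrivals, the service intensity is $t\,g_j(tv)=v^{-1}(tv)g_j(tv)$. Under Assumption 2 this is nondecreasing in $t$. Increasing $t$ then only adds potential services, which lowers the whole queue path. The other case is symmetric. ∎

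We now prove Theorem 1. Put $U_m(q)=f(q-1)$ for $q\ge1$. For $n\le k<m$ and $q\ge0$, put

$$U_k(q)=E\,U_{k+1}\big((q-G_k)^++1\big),$$

where $G_k$ is the geometric number of potential services in a period with rate $\bar\mu_k$. Then $U_n(q_0)=Ef(\bar Q(T_m-))$. By backward induction each $U_k$ is nondecreasing and convex. Hence

$$D_k(q)=U_k(q)-U_k((q-1)^+)$$

is nonnegative and nondecreasing on $\{0,1,\dots\}$. Conditioning on the first event of the period gives

$$\theta\,[U_{k+1}(q+1)-U_k(q)]=\bar\mu_kD_k(q).$$

Apply Dynkin's formula to $U_{N(t)}(Q(t))$ under the rule $g$. This is justified because $Q\le q_0+m$ and the expected number of events before $T_m$ is finite. With $\psi_k(t)=E[D_k(Q(t))\mid N(t)=k]$, equation (4) gives

$$\begin{aligned}Ef(Q(T_m-))-U_n(q_0)&=-\sum_{k=n}^{m-1}E\int_{T_k}^{T_{k+1}}(g_k(t)-\bar\mu_k)\,D_k(Q(t))\,dt\\&=-\frac1\theta\sum_{k=n}^{m-1}\mathrm{Cov}\big(g_k(T_{k+1}),\psi_k(T_{k+1})\big).\end{aligned}$$

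In case (i), $g_k$ is nonincreasing by assumption and $\psi_k$ is nonincreasing by Lemma 1(ii). Two nonincreasing functions of one random variable have nonnegative covariance, so the right side is at most zero. In case (ii), $g_k$ is nonincreasing and $\psi_k$ is nondecreasing, so the sign is reversed. The cost comparisons follow by taking $f(q)=q$ and using Lemma 1(i).

For (iii), both assumptions are immediate from (2), and $E[k/T_{k+1}]=\theta$ for $k\ge1$. If $q_0=0$, the queue seen by an arrival under $\mu^*$ is stochastically smaller than the stationary one, whose mean is $\theta/\delta$. Lemma 1(i) then gives the bound $1/\delta$. ∎

Continuous updating matters little. If the rate is changed only at arrivals, to $k/T_k+\delta$, the queue is pathwise no larger than under (2). For $k\ge2$ the capacity charge rises by $c\theta/(k-1)$, so period $k$ costs at most $C_k(\mu^*)+c\theta/(k-1)$.

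### 3.2 Comparison with VaR and DRO

The VaR and DRO formulations need no cap, so in this subsection we take $M=\infty$. The cost is nondecreasing in the arrival rate, so both formulations plug an upper estimate of that rate into (1). We consider the rules

$$g^\varepsilon_k(t)=(1+\varepsilon_k)\,k/t+\delta. \tag{5}$$

**Assumption 3** The sequence $(\varepsilon_k)$ is nonnegative and nonincreasing.

This covers DRO over the exponential laws in a Kullback–Leibler ball of nonincreasing radius around the fitted law, because the divergence depends only on the ratio of the rates.

**Theorem 2** *Let $q_0=0$ and $\theta/\mu^*\ge1/2$. Under Assumption 3,*
$$J_m(\mathrm{ESO})\le J_m(g^\varepsilon)\qquad\text{for all }m>n\ge1.$$
*In particular, this holds for the uncapped VaR formulation with $b_0=0$, $a_0\ge1$ and $\alpha\ge1-1/e$.*

The last claim uses a fact about gamma quantiles.

**Lemma 2** *Let $\gamma(b)$ be the $\alpha$-quantile of $\Gamma_b\sim\mathrm{Gamma}(b,1)$. If $\alpha\ge1-1/e$ and $b\ge2$, then $\gamma(b)\ge b$ and $\gamma(b+1)\le\gamma(b)\,b/(b-1)$.*

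A log-concave law on the line puts mass at least $1/e$ above its mean (Lovász and Vempala 2007), which gives $\gamma(b)\ge b$. Let $h=1/(b-1)$ and let $p$ be the density of $\Gamma_{b+1}$. Since $P(\Gamma_b\le y)-P(\Gamma_{b+1}\le y)=p(y)$,

$$P(\Gamma_{b+1}\le(1+h)y)-P(\Gamma_b\le y)=y\,p(y)\int_0^\infty\big[(1+v)^b1\{v\le h\}-1\big]e^{-yv}\,dv.$$

The integral is nonnegative at $y=b$, because $(1+v)^be^{-bv}\ge1-bv^2/2$ and $bh\le2$ give

$$b\int_0^h(1+v)^be^{-bv}dv\ge1+h-h(bh)^2/6\ge1.$$

The bracket is nonnegative for $v\le h$ and negative afterwards. So for $y\ge b$ the integral is at least $e^{-(y-b)h}$ times its value at $b$. Taking $y=\gamma(b)$ proves the lemma. ∎

The VaR rule is (5) with $1+\varepsilon_k=\gamma(k+a_0)/k$. Lemma 2 with $b=k+a_0\ge k+1$ shows that it satisfies Assumption 3.

To prove the inequality in Theorem 2, let $Q$ be the ESO queue. Build the hedged queue $Q^\varepsilon$ from the same arrivals and potential services, together with extra potential services of intensity $w(t)=\varepsilon_{N(t)}\hat\theta(t)$. Let $K(t)$ count the extra ones in the current busy period of $Q$, with $K(t)=0$ when $Q(t)=0$. The difference $Q-Q^\varepsilon$ vanishes when $Q$ does, and it can increase only at an extra service. Thus $0\le Q-Q^\varepsilon\le K$.

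The drift of $QK$ is $(\theta-\hat\theta-\delta)K+wQ$. Dynkin's formula applies, since the integral of $\hat\theta$ over a period is a standard exponential variable and all the counts involved therefore have finite moments. As $QK$ starts at zero and is nonnegative,

$$\delta\,E\int_{T_n}^{T_m}K\,dt+E\int_{T_n}^{T_m}(\hat\theta-\theta)K\,dt\le\sum_{k=n}^{m-1}\varepsilon_k\beta_k,\qquad\beta_k=E\int_{T_k}^{T_{k+1}}\hat\theta Q\,dt. \tag{6}$$

In the coupling of Lemma 1(ii), the extra services have rescaled intensity $\varepsilon_jj/v$, which does not depend on $t$. We can therefore keep them fixed. Increasing $t$ lowers the path of $Q$ and shortens its current rescaled busy period, so $E[K(t)\mid N(t)=k]$ is nonincreasing in $t$. By (4), the second term in (6) is a sum of nonnegative covariances.

Next, the drift of $Q(Q+1)/2$ is $\theta+(\theta-\delta)Q-\hat\theta Q$. The load condition says that $\theta\ge\delta$. So for every $j>n$, Theorem 1(iii) gives

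$$\sum_{k=n}^{j-1}\beta_k\le(j-n)+(\theta-\delta)E\int_{T_n}^{T_j}Q\,dt\le(j-n)\frac\theta\delta .$$

By Assumption 3 and summation by parts, $\sum\varepsilon_k\beta_k\le(\theta/\delta)\sum\varepsilon_k$. Hence (6) bounds the holding cost saved by hedging by

$$\frac{\theta}{\delta^2}\sum_{k=n}^{m-1}\varepsilon_k=c\theta\sum_{k=n}^{m-1}\varepsilon_k .$$

This is exactly the expected price of the extra capacity. ∎

### 3.3 Regret of the risk formulations

We return to a finite cap and an arbitrary load. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put

$$\kappa=\begin{cases}0&\text{for ESO, expectation and mean-variance,}\\ \Phi^{-1}(\alpha)&\text{for VaR,}\\ \varphi(\Phi^{-1}(\alpha))/(1-\alpha)&\text{for CVaR.}\end{cases}$$

With $H(\mu)=\ell(\mu-\theta)+c\mu$, the regret predicted by steady-state scoring is

$$S_m=\sum_{k=n}^{m-1}E\big[H(g_k(T_{k+1}))-H^*\big].$$

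**Theorem 3** *For rule (2) and each of the four rules (3), as $m\to\infty$ with all other parameters fixed,*

$$R_m=c\theta\big(\kappa^2\theta\sqrt c-1\big)\log m+O(1),\qquad S_m=c^{3/2}\theta^2(\kappa^2+1)\log m+O(1).$$

Thus the regret of ESO tends to $-\infty$, and steady-state scoring overstates the regret of all five rules by the same amount, $c\theta(1+\theta\sqrt c)\log m+O(1)$.

We use two lemmas. Throughout, $\lambda=k/t$, and $C,c'$ denote positive constants that do not depend on $k$ or $t$.

**Lemma 3** *Each of the five rules satisfies $g_k(t)\le C(1+\lambda)$. Uniformly for $\lambda\in[\theta/2,2\theta]$,*
$$g_k(t)=\lambda+\delta+\kappa\lambda k^{-1/2}+O(k^{-3/4}).$$

**Lemma 4** *Let $d_k(t)=E[Q(t)\mid N(t)=k]$. For each of the five rules, uniformly for $\lambda\in[3\theta/4,3\theta/2]$,*
$$d_k(t)=\frac{\lambda}{\delta+\kappa\lambda k^{-1/2}}+O(k^{-3/4}),\qquad E[Q(t)^2\mid N(t)=k]=O(1).$$

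Lemma 4 explains the phenomenon. Given the current estimate, the queue is close to equilibrium with the *estimated* arrival rate, whereas steady-state scoring uses the true one.

We first prove Lemma 3, which is trivial for ESO. Comparison with the feasible point $E\vartheta$ gives $g_k(t)\le E\vartheta+C$, and hence the first claim.

Since $\ell(\mu-\vartheta)$ is continuous and nondecreasing in $\vartheta$, each objective in (3) has the form

$$E\ell(\mu-Y)+a\,\mathrm{Var}\,\ell(\mu-Y)+c\mu,$$

with $a=0$ except for mean-variance. For expectation and mean-variance, $Y=\vartheta$. For VaR, $Y$ is the $\alpha$-quantile of $\vartheta$. For CVaR, $Y$ is $\vartheta$ conditioned to exceed that quantile.

By the Berry–Esseen theorem and its $L^1$ version, the standardized posterior is within $O(k^{-1/2})$ of the normal law in the Kolmogorov and Wasserstein distances. Therefore $EY=\lambda+\kappa\lambda k^{-1/2}+O(k^{-1})$. The gamma moments also give $E|Y-EY|^p=O(k^{-p/2})$ for $1\le p\le4$.

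Put $y=\mu-EY$. The feasible set is a half-line whose left end is $O(k^{-1/2})$. Since $\ell$ is Lipschitz, the objective is $cEY+\ell(y)+cy+O(k^{-1/2})$ uniformly in $y$. Because $M>2\sqrt c$, its minimizers tend to $\delta$ uniformly. For $y$ near $\delta$, Taylor expansion gives the objective as

$$cEY+2\sqrt c+\frac{c(y-\delta)^2}{y}+\big(y^{-3}+ay^{-4}\big)\mathrm{Var}\,Y+O(k^{-3/2}).$$

The Taylor remainder bound holds for all values of $Y$, since $\ell$ is bounded and is smooth near $\delta$. Comparing a minimizer with $y=\delta$ yields $(y-\delta)^2\le C|y-\delta|/k+Ck^{-3/2}$. Hence $y-\delta=O(k^{-3/4})$. ∎

For Lemma 4, condition on $N(t)=k$. Let $X(u)$ be the number of arrivals minus the number of potential services in $(t-u,t]$. Then

$$Q(t)=\max\Big\{q_0+X(t-T_n),\ \max_{0\le u\le t-T_n}X(u)\Big\}.$$

Put $L=(\log k)^2$ and fix a small $\eta>0$. Chernoff bounds on a unit grid show that the following hold outside an event of probability $O(ke^{-c'L})$:

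- $|N(s)/s-\lambda|\le\eta$ for all $s\in[\eta t,t]$.
- For all $u\in[L,t]$, there are at most $(\lambda+\eta)u$ arrivals in $(t-u,t]$.
- For all $u\in[L,t]$, the planar process has at least $(1-\eta)(\lambda+\delta-3\eta)u$ points in $(t-(1-\eta)u,t]\times[0,\lambda+\delta-2\eta]$.

Suppose they hold and $k$ is large. The first property gives $T_n\le\eta t$ and, by Lemma 3, $\mu(s)\ge\lambda+\delta-2\eta$ on $[\eta t,t]$. For small enough $\eta$, the other two then give $X(u)\le-\delta u/2<-q_0$ for $L\le u\le t-T_n$. Thus $Q(t)=\max_{u\le L}X(u)$.

Moreover, $N(s)=k-O(L)$ on $[t-L,t]$. On that interval Lemma 3 places $\mu(s)$ between the constants

$$\mu_\pm=\lambda+\delta+\kappa\lambda k^{-1/2}\pm Ck^{-3/4}.$$

So $Q(t)$ lies between two queues that start empty at $t-L$, receive the same arrivals, and have rates $\mu_\pm$. All three queues are at most $q_0+k$, so the exceptional event contributes negligibly to their first two moments.

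The number of arrivals in $(t-L,t]$ is $\mathrm{Binomial}(k,L/t)$. These arrivals can be coupled to agree with a Poisson process of rate $\lambda$, except with probability at most $k(L/t)^2=O(L^2/k)$. The comparison queues are bounded by the arrival counts, whose norms of every fixed order are $O(L)$. By Hölder's inequality, the replacement changes their first two moments by $O(L^2(L^2/k)^{9/10})=O(k^{-3/4})$.

We are left with M/M/1 queues whose loads are bounded away from one, run from empty for time $L$. Their first two moments are within $O(e^{-c'L})$ of the stationary ones, and their stationary means are $\lambda/(\mu_\pm-\lambda)$. ∎

Now we prove Theorem 3. For $V(q)=q(q+1)/(2\delta)$, the drift of $V(Q)$ is $\theta/\delta-Q-(\mu(t)-\mu^*)Q/\delta$. Dynkin's formula and (4) give

$$J_m(g)-(m-n)H^*=\sum_{k=n}^{m-1}E\Big[\big(g_k(T_{k+1})-\mu^*\big)\Big(c-\frac{d_k(T_{k+1})}{\theta\delta}\Big)\Big]+V(q_0)-EV(Q(T_m)). \tag{7}$$

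For the constant rule $\mu^*$ the sum vanishes and the other terms are bounded. So $J_m(\mu^*)=(m-n)H^*+O(1)$.

Put $e_k=k/T_{k+1}-\theta$. For large $k$ we have $Ee_k=0$, $Ee_k^2=\theta^2/(k-1)$, and $E|e_k|^p=O(k^{-p/2})$ for each fixed $p$. The estimate leaves $[3\theta/4,3\theta/2]$ with exponentially small probability. On that event we use $g_k\le C(1+\lambda)$ and $Q\le q_0+k$. Lemmas 1(i) and 4 then give $EV(Q(T_m))=O(1)$. Lemmas 3 and 4 give

$$g_k(T_{k+1})-\mu^*=e_k+\frac{\kappa\theta}{\sqrt k}+r_k,\qquad c-\frac{d_k(T_{k+1})}{\theta\delta}=c\Big(\frac{\kappa\theta}{\delta\sqrt k}-\frac{e_k}\theta\Big)+r_k',$$

where $r_k$ and $r_k'$ are $O(k^{-3/4})$ in $L^3$. The $k$th summand of (7) is therefore

$$\frac{c\theta}{k}\Big(\frac{\kappa^2\theta}\delta-1\Big)+O(k^{-5/4}).$$

Summing proves the formula for $R_m$.

Finally, $H$ is Lipschitz and is smooth near $\mu^*$, so $H(\mu)-H^*=c^{3/2}(\mu-\mu^*)^2+O(|\mu-\mu^*|^3)$ for all $\mu\ge0$. The $k$th summand of $S_m$ is thus $c^{3/2}\theta^2(1+\kappa^2)/k+O(k^{-5/4})$. ∎

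### 3.4 Nonparametric input

We now let the job-size distribution be unknown as well. Let $A(t)$ be the work that arrives in $[0,t]$, with job sizes observed on arrival.

**Assumption 4** $A$ is compound Poisson with a nonzero Lévy measure $\nu$ on $(0,\infty)$, and $\nu_j=\int y^j\nu(dy)$ is finite for $j=1,2$.

The system opens empty at a fixed time $t_0>0$ and works at speed $\mu(t)=A(t)/t+\delta$, where $\delta>0$ is now any fixed slack. Let $W(t)$ be its workload. Let $W_\infty$ be the stationary workload at the constant speed $\nu_1+\delta=E\mu(t)$.

**Theorem 4** *Under Assumption 4, for every $T>t_0$ and every nondecreasing convex $f$,*
$$\frac1{T-t_0}\int_{t_0}^TEf(W(t))\,dt\le Ef(W_\infty).$$
*In particular, the time-averaged mean workload is at most the Pollaczek–Khinchine value $\nu_2/(2\delta)$.*

The monotone coupling is replaced here by a convexity argument.

**Lemma 5** *If $u$ is nonnegative, nondecreasing, convex and Lipschitz, then $\mathrm{Cov}(A(t),u(W(t)))\ge0$ for every $t\ge t_0$.*

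We have $W(t)=\sup_{t_0\le r\le t}X_r$, where $X_r=A(t)-A(r)-\int_r^t\mu(v)\,dv$. Inserting a job of size $y$ at time $s\in[0,t]$ changes $X_r$ by $y\,h_r(s)$, where

$$h_r(s)=1\{s>r\}-\log\frac{t}{\max(r,s)},\qquad\int_0^th_r(s)\,ds=0 .$$

Averaged over its position, the inserted job thus brings as much capacity as work to every interval $(r,t]$. Write $W^{s,y}(t)$ for the resulting workload. Jensen's inequality gives, on each sample path,

$$\frac1t\int_0^tu(W^{s,y}(t))\,ds\ge u\Big(\sup_r\frac1t\int_0^t\big[X_r+y\,h_r(s)\big]ds\Big)=u(W(t)).$$

The Mecke equation (Last and Penrose 2017, Theorem 4.1) states that $E\sum_{z\in\Pi}F(z,\Pi)=\int EF(z,\Pi\cup\{z\})\,\Lambda(dz)$ for $F\ge0$ and a Poisson process $\Pi$ with diffuse intensity $\Lambda$. Applying it to the process of arrival times and job sizes,

$$E[A(t)u(W(t))]=\int y\int_0^tEu(W^{s,y}(t))\,ds\,\nu(dy)\ge t\nu_1\,Eu(W(t)).\qquad∎$$

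To prove Theorem 4 it suffices to take $f(w)=(w-b)^+$ with $b\ge0$, since every nondecreasing convex function on $[0,\infty)$ is a constant plus a positive mixture of these. We solve Poisson's equation for the constant-speed queue (compare Glynn 1994). Put

$$F(w)=Ef(w+W_\infty),\qquad u(w)=\frac{F(w)-F(0)}\delta,\qquad U(w)=\int_0^wu(z)\,dz .$$

Then $u(0)=0$, and $u$ meets the conditions of Lemma 5.

By the Pollaczek–Khinchine formula, $W_\infty$ is zero with probability $\delta/(\nu_1+\delta)$. Otherwise it is distributed as $W_\infty$ plus an independent variable with density $\nu((z,\infty))/\nu_1$. Hence

$$(\nu_1+\delta)F(w)=\delta f(w)+\int_0^\infty F(w+z)\,\nu((z,\infty))\,dz,$$

which rearranges to

$$\int[U(w+y)-U(w)]\,\nu(dy)-(\nu_1+\delta)u(w)=F(0)-f(w).$$

Dynkin's formula applies because $U(w)\le w^2/(2\delta)$, $W(t)\le A(t)$ and $\nu_2<\infty$. It gives

$$0\le EU(W(T))=\int_{t_0}^T\Big[Ef(W_\infty)-Ef(W(t))-\frac1t\mathrm{Cov}\big(A(t),u(W(t))\big)\Big]dt .$$

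Lemma 5 completes the proof. ∎

## 4 A Numerical Example

We use the settings of Zhou and Xie: $c=1$, $M=500$, $\alpha=0.95$, $a_0=2$ and $b_0=0$, with $\theta=10$ in Case 1 and $\theta=1$ in Case 2. The optimal utilizations are $10/11$ and $1/2$, so both cases meet the load condition of Theorem 2. All numbers below are evaluations of formulas, and no simulation is involved.

Consider Case 1 with $n=10$ and an empty start, where $H^*=12$.

- If the ESO decision is frozen, the queue is unstable with probability $P(\Gamma_{10}\ge100/9)\approx0.33$. Its expected steady-state score exceeds $160$.
- If ESO is re-solved, every period has expected cost at most $12$, by Theorem 1.
- If uncapped VaR is re-solved, its expected capacity charge alone is about $19.2$ in period $10$ and about $12.9$ in period $100$. By Theorem 2, its total cost is at least that of ESO at every horizon.

Table 1 gives the long-run comparison.

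**Table 1:** Coefficients of $\log m$ in Theorem 3.

| Formulation | $\kappa$ | Case 1: $S_m$ | Case 1: $R_m$ | Case 2: $S_m$ | Case 2: $R_m$ |
|---|---|---|---|---|---|
| ESO, expectation, mean-variance | 0 | 100 | −10 | 1 | −1 |
| VaR | 1.645 | 371 | 261 | 3.71 | 1.71 |
| CVaR | 2.063 | 525 | 415 | 5.25 | 3.25 |

In both cases, the regret of VaR and CVaR is eventually positive only because of the hedge.

## 5 Conclusion and future directions

In the queue that motivated the risk formulations, the effect of input uncertainty depends on whether the decision can be revised. A frozen plug-in decision can be very costly, as Zhou and Xie observed. A continuously re-solved one has expected cost no greater than the true steady-state optimum, at every data size, horizon and load.

Three questions remain open here. First, our comparison of ESO with the expectation, mean-variance and CVaR formulations is only asymptotic. Second, Theorem 4 fixes the slack, while the best slack depends on $\nu_2$, and we do not know whether the regret stays nonpositive when that moment is estimated too. Third, adjustment costs or delayed data would interpolate between frozen and re-solved decisions, and it would be useful to find the point at which hedging begins to pay.
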